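\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\HH}{\mathbb H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title[Posterior selection among aliases]{Posterior selection among aliased L\'evy measures: Periodic compound Poisson processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

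\begin{abstract}
A compound Poisson process on the circle with L\'evy density $\nu_0$ is sampled at times $\Delta,2\Delta,\dots,n\Delta$. Unless $\Delta$ is small, other L\'evy densities $\zeta$, possibly infinitely many, can generate the same law of the sample. We determine how nonparametric posterior distributions divide their mass among these aliases. Although all aliases have the same likelihood, their posterior odds grow or decay exponentially. For a uniform wavelet prior of dimension $2^J$ on $\log\nu$ the speed is $2^J$ and the rate function is $\int\log\zeta$. For a Gaussian prior of any regularity $\alpha>0$ the speed is $n^{1/(2\alpha+1)}$ and the rate function is an explicit multiple of
$$\int(\zeta^2/q_0)^{1/(2\alpha+1)},$$
where $q_0$ is the density of the non-zero increments. This yields a phase transition at $\alpha=1/2$. A smooth positive symmetric $\nu_0$ is recovered for every $\Delta$ if $\alpha<1/2$, and is the least probable of all its aliases if $\alpha>1/2$. We also exhibit a posterior that drifts through aliases of unbounded frequency, and show that adding the discrete sample to a continuous record of the process can destroy posterior consistency.
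\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Frequentist guarantees for Bayesian methods in non-linear inverse problems usually rest on injectivity of the forward map. Decompounding, the recovery of the L\'evy measure of a compound Poisson process from observations at a fixed distance $\Delta$, is a case in point. On the real line the forward map is injective, and both direct estimators \cite{BG03,Co18} and posterior contraction \cite{GMS15,GMM20} have been studied. For processes on the circle, Nickl and S\"ohl \cite{NS19} proved supremum norm contraction rates and Bernstein--von Mises theorems, assuming that the intensity $\lambda$ satisfies $\lambda\Delta<\pi$ on the support of the prior. They motivate this condition by two examples of distinct L\'evy measures that generate the same observations. The phenomenon is a form of the aliasing known from other discretely sampled continuous-time models \cite{P73}.

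This article asks what the posterior does when that condition is dropped. The data cannot tell aliases apart, so one may hope that the posterior reports the ambiguity by placing mass near each of them. In a regular finite-dimensional model with finitely many aliases it does. Laplace's method \cite{H80} gives each alias a positive limiting weight, proportional to the prior density divided by the square root of the determinant of the Fisher information.

We show that nonparametric posteriors behave differently. They select among the aliases, by minimising an explicit functional, and we compute the exact exponential rate at which the others are discarded. We do this for the prior of \cite{NS19} and for fixed Gaussian priors of every regularity $\alpha>0$. The functional is convex for $\alpha<1/2$. It is concave for $\alpha>1/2$ and for the prior of \cite{NS19}. A symmetric L\'evy density lies at the centre of its set of aliases, so rough priors always choose it and smooth priors always reject it. The preference is strong enough to overrule a growing amount of additional data that do identify the truth.

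The mechanism is an infinite-dimensional `Occam factor', and that idea is not new. The closest earlier work known to us is by Bialek, Callan and Strong \cite{BCS96}; see also \cite{NB02}. By a semi-classical calculation for log-Gaussian priors in density estimation, they found that the fluctuation determinant contributes the integral of a power of the density to the log marginal likelihood, and they used this to choose a smoothing scale. Biases caused by prior volume in high dimensions are discussed in \cite{AM22}. It is also known that credible sets can be too small in partially identified parametric models \cite{MS12}, and that nonparametric posteriors can be inconsistent \cite{DF86}. We are not aware of earlier results on posteriors for aliased L\'evy measures, nor of a rigorous first-order evaluation of the marginal likelihood in this model.

The main difficulty is that the log marginal likelihood near each alias is needed with its exact leading constant, whereas contraction theory only gives its order. For Gaussian priors the estimate must be uniform over infinitely many aliases, and for $\alpha\le1/2$ the usual interpolation argument gives no supremum norm control of posterior draws. We use contraction in $L^1$ only. After binning the data, we show that every relevant draw can be linearised on all but a vanishing fraction of the bins, and we sum over the possible exceptional sets. A Szeg\H o-type theorem then evaluates the remaining Gaussian integral.

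Section~\ref{sec:model} introduces the aliases and the priors, and Section~\ref{sec:results} states the results. In Section~\ref{sec:proofs} these are deduced from four propositions on marginal likelihoods, which are proved in Sections~\ref{sec:wav}--\ref{sec:gauss}. Section~\ref{sec:reg} deals with exceptional values of $\Delta$.

\section{Model and priors}\label{sec:model}

\subsection{Basic definitions}

Let $I=(-1/2,1/2]$ with addition modulo $1$. We write $\|\cdot\|_p$ for the norm of $L^p(I)$, $\|\cdot\|_{TV}$ for the total variation norm, $|\cdot|$ for the Euclidean norm, and $\hat f(k)=\int_If(x)e^{2\pi ikx}dx$. The H\"older and Sobolev spaces $C^s$, $H^s$ are periodic, and $f_\pm$ are the positive and negative parts of $f$.

Let $\nu\ge0$ be a L\'evy density with intensity $\lambda=\int_I\nu$. The increments of the compound Poisson process over time steps $\Delta$ are independent with law
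\begin{equation}\label{law}
\PP_\nu=\exp_*\big(\Delta(\nu-\lambda\delta_0)\big)=e^{-\Delta\lambda}\delta_0+q_\nu\,dx,\qquad q_\nu=e^{-\Delta\lambda}\sum_{m\ge1}\frac{\Delta^m\nu^{*m}}{m!},
\end{equation}
where $\exp_*$ is the convolution exponential. We observe increments $X=(X_1,\dots,X_n)$ drawn from $\PP_0=\PP_{\nu_0}$, where $\nu_0$ is continuous and strictly positive with intensity $\lambda_0$. Put
$$q_0=q_{\nu_0},\qquad b=\Delta e^{-\Delta\lambda_0}.$$
The function $q_0$ is strictly positive and at least as smooth as $\nu_0$. Stochastic limits refer to sampling from $\PP_0$ as $n\to\infty$, and `with high probability' means with probability tending to one.

\subsection{Aliases}

Consider the lattice of sine polynomials
$$\LL=\Big\{\frac{4\pi}{\Delta}\sum_{k=1}^{k_0}m_k\sin(2\pi kx):\ k_0\in\mathbb N,\ m_k\in\mathbb Z\Big\},$$
and set
$$\cZ=\nu_0+\LL,\qquad\cA=\{\zeta\in\cZ:\min\zeta>0\}.$$
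We call the elements of $\cA$, including $\nu_0$ itself, the \emph{aliases} of $\nu_0$. The next statement is an elementary elaboration of the second example in Section~5 of \cite{NS19}.

\begin{lemma}\label{lem:alias}
For L\'evy densities $\nu,\nu'$ we have $\PP_\nu=\PP_{\nu'}$ if and only if $\nu-\nu'\in\LL$. Every non-zero $T\in\LL$ satisfies $\|T\|_1\ge8/\Delta$.
\end{lemma}

\begin{proof}
Equality of the atoms in \eqref{law} means that the intensities agree. Equality of the Fourier coefficients then means that $T=\nu-\nu'$ satisfies $\Delta\hat T(k)\in2\pi i\mathbb Z$ for all $k$. By the Riemann--Lebesgue lemma this is equivalent to $T\in\LL$. If $T$ has degree $k$, its integral against the sign of $\sin(2\pi kx)$ is $8m_k/\Delta$.
\end{proof}

So $\cA\ne\{\nu_0\}$ requires $\lambda_0\Delta>4$. If $\nu_0$ is even it requires $\lambda_0\Delta>8$, since then $\nu_0>|T|$. Smooth majorants of the negative part and of the modulus of $(4\pi/\Delta)\sin(2\pi x)$ show that both constants are sharp. If $\min\nu_0>4\pi/\Delta$ then $\cA$ is infinite. For $\cS\subset\cZ$ let
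$$U_\eta(\cS)=\{\nu:\|\nu-\zeta\|_1<\eta\text{ for some }\zeta\in\cS\},\qquad U_\eta(\zeta)=U_\eta(\{\zeta\}).$$
\emph{We always take $0<\eta<4/\Delta$}, so that the balls $U_\eta(\zeta)$, $\zeta\in\cZ$, are disjoint.

\subsection{Likelihood, priors and posterior}

For a prior $\Pi$ on $\nu=e^v$ define
$$\ell_n(\nu)=\sum_{i=1}^n\log\frac{d\PP_\nu}{d\PP_0}(X_i),\qquad Z_n(U)=\int_Ue^{\ell_n(\nu)}d\Pi(\nu).$$
The posterior $\Pi(\cdot|X)$ is the measure $Z_n$, normalised. We consider two priors.

The \emph{wavelet prior} is that of \cite{NS19}. Let $(\psi_{lk})$ be a periodised orthonormal Daubechies basis with $\psi_{-1,0}=1$ \cite[Section 4.3.4]{GN16}. Let $V_J$ be the $2^J$-dimensional span of the levels $l<J$, with orthogonal projector $P_J$. The prior draws $v\in V_J$ with independent coefficients, uniform on $(-Ba_l,Ba_l)$, where $a_l=2^{-l}(l^2+1)^{-1}$. All draws lie in
$$\mathcal V_B=\{v:|\langle v,\psi_{lk}\rangle|\le Ba_l\text{ for all }l,k\},$$
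which is compact in $C(I)$. By Lemma~\ref{lem:alias} the set $\cA_B=\{\zeta\in\cA:\log\zeta\in\mathcal V_B\}$ is therefore finite. It contains any given alias once $B$ is large, provided $\nu_0\in C^s$ with $s>1/2$.

The \emph{Gaussian prior} of regularity $\alpha>0$ takes $v$ to be the centred stationary Gaussian process on $I$ with
$$Ev(x)v(y)=\sum_{k\in\mathbb Z}\kappa_k^2e^{2\pi ik(x-y)},\qquad\kappa_k=\kappa_{-k}>0,\qquad\lim_{k\to\infty}k^{\alpha+1/2}\kappa_k=1.$$
Periodic Mat\'ern processes are of this form, with $\alpha=1/2$ in the Ornstein--Uhlenbeck case. The prior does not depend on $n$. Its Cameron--Martin space $\HH$ is $H^{\alpha+1/2}$ with an equivalent norm.

\begin{assumption}\label{ass}
The density $\nu_0$ is strictly positive and lies in $C^s$, and one of the following holds.
\begin{itemize}
\item[(W)] $\Pi$ is the wavelet prior, $s>1/2$, $\log\nu_0\in\mathcal V_B$, the wavelets have more than $s$ vanishing moments, and $d:=2^J\asymp n^{1/(2s+1)}$.
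\item[(G)] $\Pi$ is the Gaussian prior, $s>\alpha$, and $d:=n^{1/(2\alpha+1)}$.
\end{itemize}
\end{assumption}

In both cases $d$ is the effective dimension, and we put $\eps=\sqrt{d/n}$. No relation between $\Delta$ and the intensity is imposed. Case (W) is the setting of \cite{NS19} with the bound on $\lambda\Delta$ removed and with $s>1/2$ in place of $s>5/2$.

\section{Main results}\label{sec:results}

\subsection{The wavelet prior}

Define $H(\zeta)=\int_I\log\zeta$ for $\zeta\in\cA$.

\begin{theorem}\label{thm:W}
Grant Assumption~\ref{ass}(W). For every $\Delta>0$ and $\zeta\in\cA_B$,
$$2^{-J}\log\Pi\big(\|\nu-\zeta\|_\infty<\eta\,\big|\,X\big)\to^{P}-\Big(H(\zeta)-\min_{\cA_B}H\Big).$$
For some $c>0$, the complement of the union of these balls has posterior mass at most $e^{-cn}$ with high probability.
\end{theorem}

The posterior thus selects the aliases of smallest geometric mean. The rate function does not involve the wavelet basis or the law of the data. If $\nu_0$ is not a minimiser, every credible set of fixed positive level and $L^1$-diameter at most $3/\Delta$ has coverage tending to zero.

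\subsection{Gaussian priors}

For $\zeta\in\cZ$ set $\sigma_\zeta=b\,\zeta_+/\sqrt{q_0}$. At an alias, the Fisher information operator for $\log\nu$ is multiplication by $\sigma_\zeta^2$ plus a compact operator (Section~\ref{sec:wav}). Define
\begin{equation}\label{Halpha}
H_\alpha(\zeta)=c_\alpha\int_I\sigma_\zeta^\gamma,\qquad\gamma=\frac2{2\alpha+1},\qquad c_\alpha=\frac{2\alpha}{2\alpha+1}\,\frac{\pi}{\sin(\pi/(2\alpha+1))}.
\end{equation}
Call $\Delta$ \emph{regular} if $\inf\{\|\zeta_-\|_1:\zeta\in\cZ\setminus\cA\}>0$. This excludes lattice points that only just fail to be positive.

\begin{lemma}\label{lem:reg}
For given $\nu_0$, all but countably many $\Delta>0$ are regular.
\end{lemma}

\begin{theorem}\label{thm:G}
Grant Assumption~\ref{ass}(G).

(a) For every $\Delta>0$ and $\zeta\in\cA$,
$$n^{-1/(2\alpha+1)}\log Z_n(U_\eta(\zeta))\to^P-H_\alpha(\zeta).$$

(b) If $\Delta$ is regular then, for every non-empty finite or infinite set $\cS\subset\cA$,
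$$n^{-1/(2\alpha+1)}\log\Pi\big(U_\eta(\cS)\,\big|\,X\big)\to^P-\Big(\inf_{\cS}H_\alpha-\inf_{\cA}H_\alpha\Big).$$
For the complement of $U_\eta(\cA)$ the corresponding limit is $-\infty$.
\end{theorem}

Part (a) gives the posterior odds of any two aliases. The Cameron--Martin norm of $\log\zeta$, which one might expect to express the prior's preference, does not appear at this order.

\subsection{Symmetric jump distributions}

If $\nu_0$ is even, its aliases come in pairs $\nu_0\pm T$ on which $H$ and $H_\alpha$ take equal values. The outcome is then decided by convexity.

\begin{corollary}\label{cor:sym}
Grant Assumption~\ref{ass}, let $\nu_0$ be even and let $\Delta>0$ be arbitrary.

(a) In case (G) with $\alpha<1/2$ there is $M$ such that
$$\Pi\big(\|\nu-\nu_0\|_1\le Mn^{-\alpha/(2\alpha+1)}\,\big|\,X\big)\to^P1.$$

(b) In case (G) with $\alpha>1/2$, for every $\zeta\in\cA\setminus\{\nu_0\}$ there is $c>0$ such that with high probability
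$$\Pi(U_\eta(\nu_0)|X)\le e^{-cd}\,\Pi(U_\eta(\zeta)|X).$$
The same holds in case (W) for every $\zeta\in\cA_B\setminus\{\nu_0\}$.
\end{corollary}

In (a) the posterior contracts to the truth even when there are infinitely many aliases, and although the prior gives no mass to even functions. In (b) it need not settle anywhere, because the infimum of $H_\alpha$ may not be attained.

\begin{corollary}\label{cor:escape}
Let $\Delta=1$ and $\nu_0(x)=14-\cos(2\pi x)$, and use a Gaussian prior with $\alpha>1/2$. The aliases are $\nu_0$ and $\zeta_k^\pm=\nu_0\pm4\pi\sin(2\pi k\,\cdot)$, $k\ge1$. For every $k_0$,
$$\Pi\big(U_\eta(\{\zeta_k^\pm:k>k_0\})\,\big|\,X\big)\to^P1.$$
\end{corollary}

Here $\|\nu-\nu_0\|_1\to8$ under the posterior, and every fixed alias is eventually discarded. The distribution function of $\nu_0$ is nevertheless estimated consistently in the uniform norm, since the oscillations cancel on integration.

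\subsection{Adding a continuous record}

Suppose that, besides $X$, we observe an independent path of the process continuously on $[0,t_n]$. The combined experiment identifies $\nu_0$.

\begin{theorem}\label{thm:rec}
Grant Assumption~\ref{ass}(W), and let $t_n\to\infty$ and $t_n/2^J\to\tau\in[0,\infty)$. The posterior given the path alone is consistent in supremum norm. The posterior given the path and $X$ satisfies Theorem~\ref{thm:W} with $H$ replaced by
$$\zeta\mapsto\int_I(1-\tau\nu_0)\log\zeta.$$
In particular, let $\nu_0$ be constant and $\cA_B\ne\{\nu_0\}$. Then this posterior is consistent if $\tau\lambda_0>1$, and it gives vanishing mass to $U_\eta(\nu_0)$ if $\tau\lambda_0<1$.
\end{theorem}

Correctly modelled additional data can therefore make a consistent posterior inconsistent. For constant $\nu_0$ the threshold is exactly one directly observed jump per wavelet coefficient.

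\subsection{Concluding remarks}\leavevmode

\textbf{Removing the preference:} Multiplying the density of the wavelet prior by $\exp(2^J\int_Iv)$ changes only the law of its first coefficient. The proof of Theorem~\ref{thm:rec} shows that this cancels $H$, so that all posterior odds within $\cA_B$ become $e^{o_P(d)}$.

\smallskip
\textbf{Ties:} Our theorems do not determine the relative weights of aliases at which the rate function takes the same value. For even $\nu_0$ and $\alpha=1/2$ this applies to all aliases.

\smallskip
\textbf{Scope:} The condition $s>\alpha$ makes the prior cost of approximating an alias $o(d)$. It fails for draws from the Gaussian prior, so there is no conflict with the calibration of the posterior under the prior. The results are asymptotic, and since $b$ is small in the aliasing regime the sample sizes involved may be very large.

\section{Proofs of the main theorems}\label{sec:proofs}

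\subsection{The forward map near the lattice}

The forward map is stable modulo $\LL$.

\begin{lemma}\label{lem:stab}
There are $c,C>0$, depending only on $\nu_0$ and $\Delta$, with the following properties.

(a) If $\|\PP_\nu-\PP_0\|_{TV}\le c$ then $\|\nu-\zeta\|_1\le C\|\PP_\nu-\PP_0\|_{TV}$ for some $\zeta\in\cZ$.

(b) If $\zeta=\nu_0+T\in\cZ$ and $\|\zeta_-\|_1\le c$ then $\sum_k|\hat T(k)|\le C$.
\end{lemma}

\begin{proof}
(a) In the convolution Banach algebra $\mathbb R\delta_0\oplus L^1$ the element $\PP_0$ is an exponential, hence invertible. For small $c$ the logarithmic series gives
$$\PP_\nu*\PP_0^{-1}=\exp_*(\Delta(r-a\delta_0)),\qquad\|r\|_1+|a|\lesssim\|\PP_\nu-\PP_0\|_{TV}.$$
Comparing atoms gives $a=\lambda-\lambda_0$. Comparing Fourier coefficients as in Lemma~\ref{lem:alias} then gives $\nu-\nu_0-r\in\LL$.

(b) Let $f$ be $T$ truncated at $\pm\|\nu_0\|_\infty$. Since $T$ is odd and $T\ge-\|\nu_0\|_\infty-\zeta_-$, we have $\|T-f\|_1\le2\|\zeta_-\|_1\le\pi/\Delta$ for small $c$. Non-zero coefficients of $T$ have modulus at least $2\pi/\Delta$, so $|\hat T(k)|\le2|\hat f(k)|$ for all $k$. Hence $\|T\|_2\le2\|\nu_0\|_\infty$, and $\sum_k|\hat T(k)|\le\Delta\|T\|_2^2/(2\pi)$.
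\end{proof}

Next let $\nu=\zeta+r$ with $\zeta\in\cZ$ and $\|r\|_1\le1$, and put $r^\circ=r-(\int r)\delta_0$. Comparison of Fourier coefficients shows that
\begin{equation}\label{fact}
\PP_\nu=\PP_0*\exp_*(\Delta r^\circ).
\end{equation}
Thus $\PP_\nu(\{0\})=e^{-\Delta\int r}\,\PP_0(\{0\})$. Expanding the exponential and using Young's inequality,
\begin{equation}\label{lin}
q_\nu-q_0=br+Kr+R,\qquad\|R\|_m\lesssim\|r\|_1\|r\|_m\quad(m=1,2,3),
\end{equation}
where
$$Kr(x)=\Delta\int_I\big(q_0(x-y)-q_0(x)\big)r(y)\,dy.$$
The operator $K:L^1\to C(I)$ is compact by the Arzel\`a--Ascoli theorem. Neither $K$ nor the constants depend on $\zeta$.

\subsection{Asymptotics for localised marginal likelihoods}

The first proposition is proved in Section~\ref{sec:wav}.

\begin{proposition}\label{prop:W}
In case (W) there are a constant $C$ and non-random numbers $e_n=O(d\log n)$ such that, for all $\zeta\in\cA_B$ and all small $\eta$,
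$$\big|\log Z_n(\|\log\nu-\log\zeta\|_\infty<\eta)-e_n+dH(\zeta)\big|\le C\eta d+o_P(d).$$
\end{proposition}

In case (G) define, for $M>0$ and $\cS\subset\cZ$,
\begin{align*}
\mathcal B_M&=\{v_1+v_2:\|v_1\|_\HH\le M\sqrt d,\ \|v_2\|_\infty\le\eps\},\\
\cN_M(\cS)&=\{\nu=e^v:v\in\mathcal B_M,\ \|\nu-\zeta\|_1\le M\eps\text{ for some }\zeta\in\cS\}.
\end{align*}
The next three propositions concern case (G). They are proved in Sections~\ref{sec:loc} and~\ref{sec:gauss}.

\begin{proposition}\label{prop:loc}
For every $Q>0$ there is $M$ such that $Z_n(\cN_M(\cZ)^c)\le e^{-Qd}$ with high probability.
\end{proposition}

\begin{proposition}\label{prop:up}
For every $M$ and every non-empty $\cS\subset\cZ$,
$$\log Z_n(\cN_M(\cS))\le-d\inf_{\cS}H_\alpha+o_P(d).$$
\end{proposition}

\begin{proposition}\label{prop:low}
For every $\zeta\in\cA$ we have $\log Z_n(U_\eta(\zeta))\ge-dH_\alpha(\zeta)-o_P(d)$.
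\end{proposition}

\subsection{Proof of Theorems \ref{thm:W} and \ref{thm:rec}}

The functions $\log(d\PP_\nu/d\PP_0)$ with $\log\nu\in\mathcal V_B$ form a compact set for the supremum norm. Hence $\ell_n/n$ converges uniformly, in probability, to minus the Kullback--Leibler divergence. This limit is continuous and vanishes exactly on $\cA_B$. So the complement of any fixed uniform neighbourhood of $\cA_B$ has $Z_n$-mass at most $e^{-cn}$ with high probability.

Since $d\log n=o(n)$, Proposition~\ref{prop:W} shows that this mass is negligible. The $Z_n$-mass of $\{\|\nu-\zeta\|_\infty<\eta\}$ is therefore asymptotic to that of any smaller fixed neighbourhood of $\zeta$. Shrinking the latter gives
$$\log Z_n(\|\nu-\zeta\|_\infty<\eta)=e_n-dH(\zeta)+o_P(d).$$
Summation over the finite set $\cA_B$ proves Theorem~\ref{thm:W}.

The jump sizes of the continuous record form a Poisson process on $I$ of intensity $t_n\nu_0$. By the same compactness argument its log-likelihood ratio is $-t_n(k(\nu)+o_P(1))$, uniformly over $\log\nu\in\mathcal V_B$, where
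$$k(\nu)=\int_I\big(\nu_0\log(\nu_0/\nu)-\nu_0+\nu\big).$$
The function $k$ is continuous and vanishes only at $\nu_0$. The prior mass of a uniform ball around $\nu_0$ is bounded below as $J\to\infty$, because only finitely many coefficients need to be constrained. This gives consistency for the path alone.

For the combined data, the preceding argument adds $-d\tau k(\zeta)$ to the log-mass at $\zeta$. On $\cA_B$ the function $k(\zeta)+\int\nu_0\log\zeta$ is constant, which gives the stated rate function. For constant $\nu_0$ it equals $(1-\tau\lambda_0)H$, and $\nu_0$ is the unique maximiser of $H$ by Jensen's inequality. \qed

\subsection{Proof of Theorem \ref{thm:G}}

Let $\cS\subset\cA$ be non-empty. By Lemma~\ref{lem:alias}, $U_\eta(\cS)\cap\cN_M(\cZ)=\cN_M(\cS)$ for large $n$. Propositions~\ref{prop:loc}--\ref{prop:low} thus give
$$d^{-1}\log Z_n(U_\eta(\cS))\to^P-\inf_{\cS}H_\alpha,$$
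which contains (a). Now let $\Delta$ be regular. Since $\|\nu-\zeta\|_1\ge\|\zeta_-\|_1$, we have $\cN_M(\cZ)\subset U_\eta(\cA)$ for large $n$. Hence $d^{-1}\log Z_n(U_\eta(\cA)^c)\to^P-\infty$ by Proposition~\ref{prop:loc}, and (b) follows on normalising. \qed

\subsection{Proof of Corollaries \ref{cor:sym} and \ref{cor:escape}}

If $\nu_0$ is even, so is $q_0$. As $T\in\LL$ is odd,
$$H_\alpha(\nu_0+T)-H_\alpha(\nu_0)=c_\alpha b^\gamma\int_Iq_0^{-\gamma/2}\Big[\tfrac12(\nu_0+T)_+^\gamma+\tfrac12(\nu_0-T)_+^\gamma-\nu_0^\gamma\Big].$$
If $\gamma<1$, $T\ne0$ and $\nu_0+T\in\cA$, this is negative by strict concavity. The same is true for $H$. Corollary~\ref{cor:sym}(b) now follows from Theorems~\ref{thm:W} and~\ref{thm:G}(a).

If $\gamma>1$, the bracket is an even convex function of $T(x)$ whose second derivative is bounded below near zero, uniformly in $x$. It therefore dominates $\chi(|T(x)|)$ for a fixed convex increasing function $\chi$ that is positive on $(0,\infty)$. Jensen's inequality and Lemma~\ref{lem:alias} give $\inf_{\cZ\setminus\{\nu_0\}}H_\alpha>H_\alpha(\nu_0)$. By Propositions~\ref{prop:loc}--\ref{prop:low} the posterior concentrates on $\cN_M(\{\nu_0\})$ for some $M$. This proves Corollary~\ref{cor:sym}(a).

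For Corollary~\ref{cor:escape}, note that $4\pi<13\le\nu_0\le15$, so the $\zeta_k^\pm$ are aliases. Let $T\in\LL$ have $\sum m_k^2\ge2$. Then $\int T^4\ge24\pi^2\int T^2$. Indeed, for $\sum m_k^2\ge3$ this follows from $\int T^4\ge(\int T^2)^2$, and for $\sum m_k^2=2$ from
$$\int_I(\sin2\pi kx\pm\sin2\pi k'x)^4dx\ge7/4,\qquad1\le k<k'.$$
As $24\pi^2>226$ we get $\int T^2(T^2-15^2)\ge\int T^2\ge16\pi^2$. In particular $\zeta=\nu_0+T\notin\cA$. If $\|\zeta_-\|_1$ is small then $T$ is bounded by Lemma~\ref{lem:stab}(b), and
$$16\pi^2\lesssim\int_I(|T|-15)_+\le2\|\zeta_-\|_1.$$
So the list of aliases is complete and $\Delta=1$ is regular.

Put $F_i=q_0^{-\gamma/2}\nu_0^{\gamma-2i}$. Expand $(\zeta_k^\pm)^\gamma$ by the binomial series, and the even powers of the sine in cosines. The odd powers integrate to zero. For a constant $h_\infty$ we obtain
$$H_\alpha(\zeta_k^\pm)=h_\infty+2c_\alpha b^\gamma\sum_{i\ge1}\binom{\gamma}{2i}(2\pi)^{2i}\sum_{j=1}^i(-1)^j\binom{2i}{i+j}\hat F_i(2jk).$$
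The series converges uniformly in $k$, so $H_\alpha(\zeta_k^\pm)\to h_\infty$ as $k\to\infty$.

Both $\nu_0$ and $q_0=1-e^{-14}-2e^{-14}(1-e^{-1/2})\cos(2\pi x)$ have the form $a-a'\cos^2(\pi x)$ with $0<a'<a$. For $i\ge1$, $F_i$ is therefore a power series in $\cos^2(\pi x)$ with positive coefficients. It follows that $\hat F_i(m)$ is positive and non-increasing in $m\ge0$. Each inner alternating sum is thus non-positive, and the one for $i=1$ is negative. Since $\binom\gamma{2i}<0$ for $0<\gamma<1$, we conclude that
$$H_\alpha(\nu_0)>H_\alpha(\zeta_k^\pm)>h_\infty=\inf_{\cA}H_\alpha\qquad\text{for all }k.$$
Now apply Theorem~\ref{thm:G}(b) to $\cS=\{\nu_0\}\cup\{\zeta^\pm_k:k\le k_0\}$. \qed

\section{Proof of Proposition \ref{prop:W}}\label{sec:wav}

Here $\eps\asymp d^{-s}$, and $d^2/n$ decays like a power of $n$. Fix $\zeta\in\cA_B$ and set
$$z=\log\zeta,\qquad z_n=(1-n^{-1/2}\log^2n)P_Jz,\qquad z^\perp=z-z_n.$$
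Then $z^\perp=(1-P_J)z+o(\eps)$ uniformly, and $\|z^\perp\|_\infty\lesssim\eps$. Let $\phi_1,\dots,\phi_d$ be the orthonormal basis of scaling functions of $V_J$. We parametrise
$$v=z_n+u,\qquad u=n^{-1/2}\sum_i\xi_i\phi_i,\qquad h=v-z=u-z^\perp.$$
The function $\phi_i$ is supported within $O(1/d)$ of $i/d$, and $\sum_i\phi_i^2\lesssim d$. For continuous $F$ it follows that, uniformly in $\xi$,
\begin{equation}\label{diag}
\Big\|F\sum_i\xi_i\phi_i-\sum_iF(i/d)\xi_i\phi_i\Big\|_2=o(1)|\xi|.
\end{equation}
Let $\PP_n$ be the empirical measure and $\mathbb G_n=\sqrt n(\PP_n-\PP_0)$.

\subsection{Likelihood expansion}

Put $w_h(x)=h(x)^21_{x\ne0}+\|h\|_2^2$. Let $S_1r$ and $S_2(r,r')$ be the $\PP_0$-densities of $\Delta\PP_0*r^\circ$ and $\frac12\Delta^2\PP_0*r^\circ*(r')^\circ$. Both are centred. From \eqref{fact} and $\|r*r'\|_\infty\le\|r\|_2\|r'\|_2$ we get the pointwise estimates
$$\frac{d\PP_\nu}{d\PP_0}=1+S_1r+S_2(r,r)+O(\|r\|_1w_r),$$
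$$|S_1r|\lesssim|r|1_{x\ne0}+\|r\|_1,\qquad|S_2(r,r')|\lesssim\sqrt{w_rw_{r'}}.$$
Insert $r=\zeta(e^h-1)$ with $\|h\|_\infty<\eta$. With $Ah=S_1(\zeta h)$ and $A_2(h,h')=\frac12S_1(\zeta hh')+S_2(\zeta h,\zeta h')$, this gives
$$\log\frac{d\PP_\nu}{d\PP_0}=Ah+A_2(h,h)-\tfrac12(Ah)^2+O(\eta w_h).$$

Let $\Phi$ be any bilinear map with $|\Phi(h,h')|\lesssim\sqrt{w_hw_{h'}}$, and put $\phi_0=z^\perp/\eps$. Since $\sum_{i=0}^dw_{\phi_i}\lesssim d$,
$$E\sum_{i,j=0}^d\big((\PP_n-\PP_0)\Phi(\phi_i,\phi_j)\big)^2\lesssim d^2/n\to0.$$
Thus $n(\PP_n-\PP_0)\Phi(h,h)=o_P(1)(|\xi|^2+d)$ uniformly in $\xi$. We apply this to $A_2(h,h)$, $(Ah)^2$ and $w_h$ and obtain
\begin{equation}\label{quad}
\ell_n(\nu)=\sqrt n\,\mathbb G_n(Ah)-\frac n2\PP_0(Ah)^2+(O(\eta)+o_P(1))(|\xi|^2+d).
\end{equation}

We have $Ah=(b\zeta h+K(\zeta h))/q_0$ off zero and $Ah(0)=-\Delta\int\zeta h$. Hence $\PP_0(Ah)^2=\langle\mathcal Ih,h\rangle$, where $\mathcal I=\sigma_\zeta^2+K'$ and $K'$ is compact and self-adjoint on $L^2$. The operator $A$ is injective because $\PP_0$ has a convolution inverse. By the Fredholm alternative, the positive operator $\mathcal I$ is bounded below.

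Let $\Gamma=(\langle\mathcal I\phi_i,\phi_j\rangle)_{i,j=1}^d$. Its eigenvalues lie in a fixed compact subset of $(0,\infty)$. By \eqref{diag}, it differs from $\mathrm{diag}(\sigma_\zeta^2(i/d))$ by a matrix of bounded rank plus a matrix of arbitrarily small norm. Therefore
\begin{equation}\label{det}
\tfrac12\log\det\Gamma=dH(\zeta)+d\int_I\log(b/\sqrt{q_0})+o(d).
\end{equation}

\subsection{The bias is the same at all aliases}

The approximation error $z^\perp$ can contribute a term of order $d$ to \eqref{quad}. That this term does not depend on $\zeta$ will follow from
\begin{equation}\label{para}
\zeta\,(1-P_J)\log\zeta=(1-P_J)\nu_0+o(d^{-s})\qquad\text{uniformly on }I.
\end{equation}
To prove \eqref{para}, let $m>s$ be the number of vanishing moments. The kernel of $P_J$ is $O(d)$, is supported in $|x-y|\lesssim1/d$, and locally reproduces polynomials of degree less than $m$. Fix $x$, and let $\pi_x$ be the Taylor polynomial of $\zeta$ at $x$ of the largest degree below $s$. For $|y-x|\lesssim1/d$ we have $\zeta(y)-\pi_x(y)=O(d^{-s})$, and so
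$$\log\zeta(y)-\frac{\zeta(y)}{\zeta(x)}=\log\pi_x(y)-\frac{\pi_x(y)}{\zeta(x)}+o(d^{-s}).$$
The main term on the right is within $O(d^{-m})$ of a polynomial of degree less than $m$, uniformly in $x$. Applying $1-P_J$ and evaluating at $x$ gives \eqref{para} with $\zeta$ in place of $\nu_0$ on the right. Finally, $(1-P_J)(\zeta-\nu_0)=O(d^{-m})$.

Compactness gives $\|K'z^\perp\|_2=o(\eps)$, and \eqref{diag} gives $\langle\sigma_\zeta^2z^\perp,u\rangle=o(\eps)\|u\|_2$. By \eqref{para},
$$n\langle\mathcal Iz^\perp,z^\perp\rangle=\beta_n+o(d),\qquad\beta_n:=n\big\|bq_0^{-1/2}(1-P_J)\nu_0\big\|_2^2=O(d).$$
Also $\sqrt n\,\mathbb G_n(Az^\perp)=O_P(\sqrt d)$. Put $W=(\mathbb G_nA\phi_i)_{i=1}^d$ and $\delta=C_1\eta$, with $C_1$ a large constant. Then \eqref{quad} shows that with high probability, whenever $\|h\|_\infty<\eta$,
\begin{equation}\label{quad2}
\big|\ell_n(\nu)-W\cdot\xi+\tfrac12\xi^T\Gamma\xi+\tfrac12\beta_n\big|\le\tfrac\delta2(\xi^T\Gamma\xi+d).
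\end{equation}

\subsection{Integration}

The vector $\Gamma^{-1/2}W$ is a normalised sum of i.i.d.\ centred isotropic vectors of squared length $O(d)$. So $W^T\Gamma^{-1}W$ has mean $d$ and variance $O(d+d^2/n)$, and
\begin{equation}\label{gint}
\log\int_{\mathbb R^d}e^{W\cdot\xi-(1\pm\delta)\xi^T\Gamma\xi/2}d\xi=\frac d2\log(2\pi e)-\frac12\log\det\Gamma+O(\delta d)+o_P(d).
\end{equation}

It remains to check that the domain of integration carries most of this integral. Under the normalised integrand, $\xi$ is Gaussian with mean $\Gamma^{-1}W/(1\pm\delta)$ and covariance $\Gamma^{-1}/(1\pm\delta)$. In any fixed unit direction, this mean is a normalised sum of centred i.i.d.\ variables with variance $O(1)$ and size $O(\sqrt d)$. By Bernstein's inequality and a union bound, the set
$$\Big\{\max_{l,k}|\langle u,\psi_{lk}\rangle|\le n^{-1/2}\log n\Big\}$$
has Gaussian measure $1-o_P(1)$. On this set $\|h\|_\infty\lesssim\eps\log n\to0$.

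Since $s>1/2$, we have $|\langle z,\psi_{lk}\rangle|\le Ba_l/2$ for all but finitely many $l$. The coefficients of $z_n$ therefore stay at a distance $\gtrsim\min(a_J,n^{-1/2}\log^2n)\gg n^{-1/2}\log n$ from $\pm Ba_l$. So on the above set $z_n+u$ lies in the support of the prior.

On its support the prior density of $\xi$ is a constant that does not depend on $\zeta$ and has logarithm $O(d\log n)$. The proposition now follows from \eqref{det}, \eqref{quad2} and \eqref{gint}. \qed

\section{Proof of Proposition \ref{prop:loc}}\label{sec:loc}

This is the sieve argument of \cite{vdVvZ08}, combined with Lemma~\ref{lem:stab}. Note that $\eps=d^{-\alpha}$. The unit ball of $H^{\alpha+1/2}$ has metric entropy $O(x^{-1/(\alpha+1/2)})$ at radius $x$ in the supremum norm \cite{BS67}. By \cite[Theorem 1.2]{LL99} this implies $-\log\Pi(\|v\|_\infty\le x)\lesssim x^{-1/\alpha}$. Borell's isoperimetric inequality then gives $\Pi(v\notin\mathcal B_{M_1})\le e^{-(Q+1)d}$ for $M_1$ large. The entropy bound also shows that $\mathcal B_{M_1}$ is covered by $e^{O(d)}$ uniform balls of radius $2\eps$.

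We have $\|\PP_\nu-\PP_{\nu'}\|_{TV}\le2\Delta\|\nu-\nu'\|_1$, by coupling the jumps. So the laws $\PP_\nu$ with $v\in\mathcal B_{M_1}$ and $\lambda\le\lambda_0+1$ are covered by $e^{O(d)}$ total variation balls of radius $O(\eps)$. For each centre choose a set on which it differs most from $\PP_0$. Let $\Omega_n$ be the event that $|\PP_n-\PP_0|\le M_2\eps$ on all these sets and on $\{0\}$.

By Hoeffding's inequality, $\Omega_n$ has high probability for $M_2$ large. For $M_3$ large the same inequality gives $\PP_\nu^n(\Omega_n)\le2e^{-(Q+1)d}$ whenever $v\in\mathcal B_{M_1}$ and either $\lambda>\lambda_0+1$ or $\|\PP_\nu-\PP_0\|_{TV}>M_3\eps$. By Lemma~\ref{lem:stab}(a), all other $v\in\mathcal B_{M_1}$ give $\nu\in\cN_M(\cZ)$ if $M$ is large. Therefore
$$E\big[1_{\Omega_n}Z_n(\cN_M(\cZ)^c)\big]=\int_{\cN_M(\cZ)^c}\PP^n_\nu(\Omega_n)\,d\Pi(\nu)\le3e^{-(Q+1)d},$$
and Markov's inequality finishes the proof. \qed

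\section{Proof of Propositions \ref{prop:up} and \ref{prop:low}}\label{sec:gauss}

Write $p=2\alpha+1$, so that $n=d^p$. Fix $L\ge3$ and put $N=\lceil Ld\rceil$. We let $n\to\infty$ first and $L\to\infty$ afterwards. Constants may depend on $L$ unless stated otherwise.

\subsection{Binned likelihoods}

For $A\subset I$ with $\PP_0(A)>0$ let
$$n_A=n\PP_n(A),\quad m_A=n\PP_0(A),\quad Y_A=\frac{n_A-m_A}{\sqrt{m_A}},\quad\theta_A=\frac{n(\PP_\nu-\PP_0)(A)}{\sqrt{m_A}}.$$
The log-likelihood ratio of the counts in a finite partition $\mathcal P$ is
$$\ell^{\mathcal P}(\nu)=\sum_{A\in\mathcal P}\ell_A,\qquad\ell_A=n_A\log(1+\theta_A/\sqrt{m_A})-\sqrt{m_A}\,\theta_A,$$
because the linear terms sum to zero. Moreover $e^{\ell^{\mathcal P}}$ is the conditional expectation of $e^{\ell_n}$ given these counts. Maximising over $\theta_A$ and using $\log x\le x-1$ gives
\begin{equation}\label{crude}
\ell_A\le Y_A^2.
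\end{equation}
If $n_A\le2m_A$ and $\PP_\nu(A)\ge c\,\PP_0(A)$ for a fixed $c>0$, Taylor's formula gives
\begin{equation}\label{taylor}
\big|\ell_A-Y_A\theta_A+\tfrac12\theta_A^2\big|\lesssim m_A^{-1/2}\theta_A^2\,(|\theta_A|+|Y_A|).
\end{equation}

Let $I_1,\dots,I_N$ be the open arcs between consecutive multiples of $1/N$, with midpoints $x_j$. Let $I_0$ be the remaining finite set, which carries the atom. We use the index $j$ for $A=I_j$. We write $\bar f_j$ for the average of $f$ over $I_j$, and $\bar f$ for the corresponding step function. The vectors $Y$ and $\theta$ consist of the coordinates $1\le j\le N$, for which $m_j\asymp n/N\asymp\eps^{-2}$. By Bernstein's inequality $\max_{j\ge0}|Y_j|\le\log n$ with high probability, and then $n_j\le2m_j$ for all $j$.

\begin{lemma}\label{lem:noise}
Consider a non-random family of $e^{o(N)}$ pairs $(A,\mu)$, where $\mu\in\mathbb R^N$ and $A$ is a matrix with $N$ columns and operator norm at most one. Uniformly over the family,
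$$|A(Y-\mu)|=\big(\tr A^TA+|A\mu|^2\big)^{1/2}+o_P(\sqrt N).$$
\end{lemma}

\begin{proof}
Let $F(y)=|A(y-\mu)|$, and let $Y'$ be $Y$ with its coordinates truncated at $\pm a$. Suppose first that the sample size is Poisson with mean $n$. Then the $Y_j$ are independent and standardised, and $EF(Y)^2=\tr A^TA+|A\mu|^2$.

Talagrand's inequality \cite[Theorem 6.6]{T96} states that a convex $1$-Lipschitz function of independent variables in $[-a,a]$ deviates from its median by more than $x$ with probability at most $4e^{-x^2/(16a^2)}$. The median of $F(Y')$ is thus within $O(a)$ of $(EF(Y')^2)^{1/2}$. So, for fixed $\delta>0$ and outside an event of probability $e^{-cN}$,
$$\big|F(Y')-(EF(Y')^2)^{1/2}\big|\le\delta\sqrt N$$
for the whole family. Conditioning the sample size to equal $n$ multiplies this probability by $O(\sqrt n)$ at most.

Under both sampling schemes the $Y_j$ have bounded fourth moments, so $E|Y-Y'|^2\lesssim N/a^2$. Since $|F(Y)-F(Y')|\le|Y-Y'|$, the lemma follows on letting $a\to\infty$ and $\delta\to0$.
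\end{proof}

\subsection{A trace asymptotic}

Let $\Sigma$ be the prior covariance matrix of $\sqrt{n/N}\,(\bar v_j)_{j=1}^N$. For a function $u\ge0$ and $G\subset\{1,\dots,N\}$ put
$$\Gamma(u,G)=\big(u(x_i)\Sigma_{ij}u(x_j)\big)_{i,j\in G},\qquad\rho(x)=\frac12\Big(\log(1+x)-\frac x{1+x}\Big).$$
The function $\rho$ is increasing and $1$-Lipschitz on $[0,\infty)$. The matrix $\Gamma(u,G)$ has the same non-zero eigenvalues as $\Sigma^{1/2}\mathrm{diag}(u(x_j)^21_{j\in G})\Sigma^{1/2}$. Hence $\tr\rho(\Gamma(u,G))$ is increasing in $u$. With $\sinc x=\sin(x)/x$, define
$$f_L(y)=L^{-p}\sum_{i\in\mathbb Z}\frac{\sinc^2(\pi(y+i))}{|y+i|^p},\qquad\Psi_L(a)=L\int_{-1/2}^{1/2}\rho(a^2f_L(y))\,dy.$$
The next lemma is a variant of the Kac--Murdock--Szeg\H o theorem \cite{KMS53}.

\begin{lemma}\label{lem:szego}
Let $u_n\ge0$ be uniformly bounded, with $\sup_{|x-y|\le1/N}|u_n(x)-u_n(y)|\to0$. Let $G_n$ contain all but $o(N)$ of the indices $j$ with $u_n(x_j)>0$. Then
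$$\tr\rho(\Gamma(u_n,G_n))=d\int_I\Psi_L(u_n)+o(d).$$
Moreover $\Psi_L(a)\to c_\alpha a^\gamma$ as $L\to\infty$, uniformly for bounded $a\ge0$.
\end{lemma}

\begin{proof}
The matrix $\Sigma$ is circulant, with eigenvalues
$$n\sum_{i\in\mathbb Z}\kappa_{k+iN}^2\sinc^2(\pi(k+iN)/N),\qquad-N/2<k\le N/2.$$
They are $O((N/(1+|k|))^p)$. For fixed $\delta>0$ they equal $f_L(k/N)+o(1)$ uniformly in $|k|\ge\delta N$.

All matrices below are positive semi-definite, with $i$-th largest eigenvalue $O((N/i)^p)$. If two of them differ by rank $O(\delta N)$, interlacing shows that their values of $\tr\rho$ differ by $O(N\delta\log(1/\delta))$. If they differ by $O(\delta)$ in operator norm, these values differ by $O(N\delta)$.

We may therefore take $G_n=\{1,\dots,N\}$. Up to errors of the two kinds just described, we may also replace $\Sigma$ by the circulant $\Sigma'$ with eigenvalues $f(k/N)$, where $f\ge0$ is an even trigonometric polynomial within $\delta$ of $f_L(|y|\vee\delta)$ on $I$. The matrix $\Sigma'$ is cyclically banded, so it commutes with $D=\mathrm{diag}(u_n(x_j))$ up to $o(1)$ in operator norm. For each $m$ this gives
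$$\tr(D\Sigma'D)^m=N\int_Iu_n^{2m}\int_If^m+o(N).$$
Approximating $\rho$ by polynomials and letting $\delta\to0$ proves the first claim.

For the second, $f_L(y/L)$ is $O(|y|^{-p})$ on $|y|\le L/2$, uniformly in $L$, and tends to $|y|^{-p}$. Hence
$$\Psi_L(a)\to\int_{\mathbb R}\rho(a^2|y|^{-p})\,dy=a^{2/p}\int_0^\infty\Big(\log(1+y^{-p})-\frac1{1+y^p}\Big)dy.$$
The last integral equals $(1-1/p)\pi/\sin(\pi/p)=c_\alpha$. The convergence is locally uniform because $\Psi_L$ is monotone and the limit is continuous.
\end{proof}

For given $\zeta$ put $\vartheta_j(v)=\sqrt{n/N}\,\sigma_\zeta(x_j)\bar v_j$. Under the prior, the subvector $\vartheta_G$ is centred Gaussian with covariance $\Gamma=\Gamma(\sigma_\zeta,G)$. So for $y\in\mathbb R^G$,
\begin{equation}\label{gauss}
\int e^{-|y-\vartheta_G|^2/2}\,d\Pi=\det(1+\Gamma)^{-1/2}\exp\big(-\tfrac12|(1+\Gamma)^{-1/2}y|^2\big).
\end{equation}

\subsection{The upper bound}

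Fix $t>0$ and $1/2<\beta<\min(1,\alpha+1/2)$, and let $\omega=1/\log n$. Consider $\nu=e^v=\zeta+r\in\cN_M(\cS)$, where $\zeta=\nu_0+T\in\cS$, $\|r\|_1\le M\eps$, and $v=v_1+v_2$ as in the definition of $\mathcal B_M$. All estimates are uniform over such $\nu$.

\smallskip
\emph{Step 1: few lattice points occur.} Since $\|\zeta_-\|_1\le M\eps$, Lemma~\ref{lem:stab}(b) gives $\sum_k|\hat T(k)|\lesssim1$, and so $\|\zeta\|_\infty\le C_0$ for a constant $C_0$. The function $\nu\wedge C_0$ is within $M\eps$ of $\zeta$ in $L^1$, and it is a Lipschitz function of $v$. For $k\ge1$ and $y=1/(2k)$ this yields
$$2|\hat\zeta(k)|\le\|\zeta(\cdot+y)-\zeta\|_1\lesssim\eps+\|v_1(\cdot+y)-v_1\|_2\lesssim\eps+\sqrt d\,k^{-\beta}.$$
Non-zero coefficients of $T$ have modulus at least $2\pi/\Delta$, and $\hat\nu_0(k)\to0$. So $T$ has degree $O(d^{1/(2\beta)})$ and a bounded number of terms. Only polynomially many (in $n$) points $\zeta$ can thus occur. Since $2\beta>1$, their oscillation over distances $1/N$ is bounded by a negative power of $n$, as is that of $q_0$.

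\smallskip
\emph{Step 2: most bins are good.} With $R$ from \eqref{lin}, call $j$ \emph{bad} if
$$\osc_{I_j}v>\omega\qquad\text{or}\qquad N\int_{I_j}(|r|+|R|/\eps)>\eps\,\omega^{-1/2}.$$
The Sobolev embedding on an interval, rescaled, gives
$$\sum_j(\osc_{I_j}v_1)^2\lesssim N^{1-2\beta}\sum_j\iint_{I_j\times I_j}\frac{|v_1(x)-v_1(y)|^2}{|x-y|^{1+2\beta}}\,dx\,dy\lesssim N^{1-2\beta}d.$$
Also $\|v_2\|_\infty=o(\omega)$ and $\|r\|_1+\|R\|_1/\eps\lesssim\eps$. Hence there are $O(N\sqrt\omega)$ bad indices.

Let $G$ be the set of indices $j$ that are not bad and satisfy $\zeta(x_j)\ge t$. For each $\zeta$ there are $e^{o(N)}$ possible sets $G$.

\smallskip
\emph{Step 3: linearisation on $G$.} Let $j\in G$, and put $h=v-\log\zeta$ on $I_j$. Then $|r|\le\eps\omega^{-1/2}$ somewhere in $I_j$, and $\osc_{I_j}h\lesssim\omega$. So $|h|\lesssim\omega$ throughout $I_j$, and there
$$r=\zeta(e^h-1)=\zeta(x_j)h+O(\omega|r|).$$
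The function $Kr/\eps$ lies in a fixed compact subset of $C(I)$. It is therefore within $o(1)$ of a member $f$ of a non-random net with at most $n$ points. Averaging \eqref{lin} over $I_j$ gives $|\theta_j|\lesssim\omega^{-1/2}$ and
\begin{equation}\label{thetalin}
\theta_j=\vartheta_j(v)+\mu_j+o(1),\qquad\mu_j=\sqrt{\frac nN}\Big(\frac{\eps\bar f_j}{\sqrt{q_0(x_j)}}-\sigma_\zeta(x_j)\,\overline{(\log\zeta)}_j\Big).
\end{equation}
In this way $\cN_M(\cS)$ is covered by $\mathfrak n=e^{o(N)}$ non-random measurable pieces, indexed by $(\zeta,G,f)$. The vector $\mu$ is constant on each piece.

\smallskip
\emph{Step 4: integration over a piece.} For a piece $U$, let $\mathcal P$ consist of the bins $I_j$, $j\in G$, and of the complement $I_*$ of their union. By the conditional Markov inequality, with probability at least $1-1/n$ all pieces satisfy
$$Z_n(U)\le n\,\mathfrak n\int_Ue^{\ell^{\mathcal P}}d\Pi.$$
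Since $I_*$ contains the atom, Hoeffding's inequality and a union bound give $Y_{I_*}^2=o_P(N)$ uniformly over the pieces.

We use \eqref{crude} on $I_*$ and \eqref{taylor} on the other bins, where the total error is $O(N\eps\log^2n)$. We have $\sum_j|Y_j|=O_P(N)$, and $\sum_j|\theta_j|\lesssim N\|q_\nu-q_0\|_1/\eps\lesssim N$. So the error in \eqref{thetalin} contributes $o_P(N)$ as well, and on $U$
$$\ell^{\mathcal P}(\nu)\le\tfrac12|Y_G|^2-\tfrac12|Y_G-\mu-\vartheta_G(v)|^2+o_P(N).$$
We integrate the right-hand side over all $v$ by \eqref{gauss}. By Lemma~\ref{lem:noise}, uniformly over the pieces,
$$|Y_G|^2\le\#G+o_P(N),\qquad|(1+\Gamma)^{-1/2}(Y_G-\mu)|^2\ge\tr(1+\Gamma)^{-1}-o_P(N).$$
Altogether
$$\log Z_n(U)\le-\tr\rho(\Gamma(\sigma_\zeta,G))+o_P(N).$$

By monotonicity we may replace $\sigma_\zeta$ by the smaller function $u=b(\zeta-t)_+/\sqrt{q_0}$. By Steps 1 and 2, Lemma~\ref{lem:szego} applies to $(u,G)$ along any sequence of pieces, and hence uniformly. Thus
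$$\log Z_n(U)\le-d\int_I\Psi_L(u)+o_P(d).$$
As $L\to\infty$ and $t\to0$, the integral tends to $H_\alpha(\zeta)$ uniformly over $\|\zeta\|_\infty\le C_0$. Summing over the $e^{o(d)}$ pieces proves Proposition~\ref{prop:up}. \qed

\subsection{The lower bound}

Fix $\zeta\in\cA$ and put $z=\log\zeta\in C^s\subset H^\alpha$. Choose $k_n$ with $d^{\alpha/s}\ll k_n\ll d$, and let $z_n$ be the de la Vall\'ee Poussin mean of $z$ of order $k_n$. Then
$$\|z-z_n\|_\infty\lesssim k_n^{-s}=o(\eps),\qquad\|z_n\|_\HH^2\lesssim k_n\|z\|_{H^\alpha}^2=o(d).$$

\smallskip
\emph{Step 1: change of measure.} Write $\nu=e^{z_n+g}$ and $\tilde\ell(g)=Y\cdot\vartheta(g)-|\vartheta(g)|^2/2$. Let $\tilde\Pi$ be the probability measure with density $e^{\tilde\ell(g)}/\tilde Z$ relative to the centred Gaussian law of $v$. By \eqref{gauss} with $G=\{1,\dots,N\}$ and Lemmas~\ref{lem:noise} and~\ref{lem:szego},
\begin{equation}\label{Ztilde}
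\log\tilde Z=-d\int_I\Psi_L(\sigma_\zeta)+o_P(d).
\end{equation}
The Cameron--Martin formula gives
\begin{equation}\label{CM}
Z_n(U_\eta(\zeta))=\tilde Z\int1_{U_\eta(\zeta)}(\nu)\exp\big(\ell_n(\nu)-\tilde\ell(g)-\langle z_n,g\rangle_\HH-\tfrac12\|z_n\|_\HH^2\big)\,d\tilde\Pi(g).
\end{equation}
Let $\mathbf P$, with expectation $\mathbf E$, be the joint law of $X\sim\PP_0^n$ and $g\sim\tilde\Pi$. Under $\mathbf P$, $g$ depends on $X$ only through the counts. We shall show that the exponent in \eqref{CM} is rarely much below zero under $\mathbf P$.

\smallskip
\emph{Step 2: linear functionals of $g$.} The measure $\tilde\Pi$ is the posterior in the Gaussian linear model $Y=\vartheta(g)+N(0,\mathrm{Id})$. Under $\tilde\Pi$ a real functional $\varphi=\sum_k\varphi_k\hat g(k)$ is therefore normal, with variance
$$\sd(\varphi)^2=\min_{a\in\mathbb R^N}\big(\Var_\Pi(\varphi-a\cdot\vartheta)+|a|^2\big)$$
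and mean $a_*\cdot Y$, where $a_*$ is the minimiser. In particular $|a_*|\le\sd(\varphi)$. The mean is a centred sum of $n$ independent variables, each bounded by $O(\eps|a_*|)$, whose second moments add up to $|a_*|^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$ we obtain, for large $n$,
\begin{equation}\label{expmom}
\mathbf E\exp\big(|\varphi|/\sd(\varphi)\big)\le2e^2.
\end{equation}

To bound $\sd(\varphi)$, choose $a$ such that
$$a\cdot\vartheta=\sum_{|k|\le d}\frac{\varphi_k}{\sinc(\pi k/N)}\,\frac1N\sum_j\bar g_je^{2\pi ikx_j}.$$
Since $\sigma_\zeta$ is bounded below and $d\le N/3$, the discrete Parseval identity gives $|a|^2\lesssim n^{-1}\sum_{|k|\le d}|\varphi_k|^2$. The factor multiplying $\varphi_k$ equals $\hat g(k)$ plus a combination of the $\hat g(k+iN)$, $i\ne0$, with bounded coefficients. These remainders are uncorrelated and have variance $O(N^{-p})=O(1/n)$. Hence, with a constant independent of $L$,
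$$\sd(\varphi)^2\lesssim\frac1n\sum_{|k|\le d}|\varphi_k|^2+\sum_{|k|>d}|k|^{-p}|\varphi_k|^2.$$
For $f\in L^2$ and $|x-y|\le1/N$ this gives, again with constants independent of $L$,
\begin{equation}\label{sds}
\sd(g(x))\lesssim\eps,\qquad\sd(\langle f,g\rangle)\lesssim\|f\|_2/\sqrt n,\qquad\sd(g(x)-g(y))\lesssim\delta_L\eps,
\end{equation}
where
$$\delta_L^2=\int_{\mathbb R}\min(1,u^2/L^2)\min(1,|u|^{-p})\,du\to0\qquad(L\to\infty).$$
The choice $a=0$ gives $\sd(\langle z_n,g\rangle_\HH)\le\|z_n\|_\HH$. The last two terms of the exponent in \eqref{CM} are thus $o_{\mathbf P}(d)$.

\smallskip
\emph{Step 3: the binned likelihood.} Let $r=\nu-\zeta=\zeta(e^{g+z_n-z}-1)$. By \eqref{expmom}, \eqref{sds} and Fubini's theorem,
$$\|g\|_2+\|r\|_3=O_{\mathbf P}(\eps),\qquad\|r-\zeta g\|_2=o_{\mathbf P}(\eps),$$
$$\|K(\zeta g)\|_2+|\langle\zeta,g\rangle|=O_{\mathbf P}(n^{-1/2}).$$
With \eqref{lin} we deduce
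\begin{equation}\label{qlin}
\|q_\nu-q_0-b\zeta g\|_2=o_{\mathbf P}(\eps),\qquad\|q_\nu-q_0\|_3=O_{\mathbf P}(\eps),\qquad\int_Ir=o_{\mathbf P}(\eps).
\end{equation}
Also $\nu*\nu\to\zeta*\zeta$ uniformly, in $\mathbf P$-probability. So with $\mathbf P$-probability tending to one, $\nu\in U_\eta(\zeta)$ and, by \eqref{law}, $d\PP_\nu/d\PP_0\ge c$ for some $c>0$ independent of $L$.

From \eqref{qlin} and the continuity of $\zeta$ and $q_0$,
$$|\theta-\vartheta(g)|+|\theta_0|=o_{\mathbf P}(\sqrt d),\qquad|\theta|^2+\sum_{j\ge1}|\theta_j|^3=O_{\mathbf P}(d).$$
Let $\mathcal P=\{I_0,\dots,I_N\}$. Since $|Y|=O_P(\sqrt d)$ and $Y_0=O_P(1)$, \eqref{taylor} yields
$$\ell^{\mathcal P}(\nu)=\tilde\ell(g)+o_{\mathbf P}(d).$$

\smallskip
\emph{Step 4: the likelihood within bins.} Let $F=q_\nu/q_0$, and let $F^{\mathcal P}$ be the step function of its $\PP_0$-averages over $I_1,\dots,I_N$. On the event just described both functions are at least $c$, so
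$$\ell_n-\ell^{\mathcal P}=\sum_{i:X_i\ne0}\log\frac F{F^{\mathcal P}}(X_i)\ge\sum_{i:X_i\ne0}\Big(\frac{F-F^{\mathcal P}}{F^{\mathcal P}}-\frac{(F-F^{\mathcal P})^2}{2c^2}\Big)(X_i).$$
Given $g$ and the counts, the observations in $I_j$ are independent with law $\PP_0(\cdot|I_j)$. Put $V=n\int_I(F-F^{\mathcal P})^2q_0$. When all $n_j\le2m_j$, the linear part of the sum is conditionally centred with variance $O(V)$, and the quadratic part has conditional mean $O(V)$.

The function $F^{\mathcal P}$ is the best step function approximation of $F$ in $L^2(q_0\,dx)$. By \eqref{qlin} and the continuity of $\zeta/q_0$,
$$V\lesssim n\|g-\bar g\|_2^2+o_{\mathbf P}(d),$$
and $\mathbf E\,n\|g-\bar g\|_2^2\lesssim\delta_L^2d$ by \eqref{expmom} and \eqref{sds}. The constants in this step do not depend on $L$. Markov's inequality gives $\mathbf P(V>\delta_L^{3/2}d)\lesssim\delta_L^{1/2}+o(1)$. Applied again, conditionally, it gives
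$$\mathbf P\big(\ell_n-\ell^{\mathcal P}<-\delta_Ld\big)\lesssim\delta_L^{1/2}+o(1).$$

By Steps 2--4, the integrand in \eqref{CM} is at least $e^{-2\delta_Ld}$ outside an event of $\mathbf P$-probability $O(\delta_L^{1/2})+o(1)$. So, outside a set of samples whose probability is of the same order, the integral is at least $\frac12e^{-2\delta_Ld}$. Combining this with \eqref{Ztilde} and letting $L\to\infty$ proves Proposition~\ref{prop:low}. \qed

\section{Proof of Lemma \ref{lem:reg}}\label{sec:reg}

Suppose that $\Delta$ is not regular, and put $w=4\pi/\Delta$. There are $\zeta_j\in\cZ$ with $\min\zeta_j\le0$ and $\|(\zeta_j)_-\|_1\to0$. By Lemma~\ref{lem:stab}(b) there are a fixed $m$ and integers $k_{ij}$, possibly zero or repeated, such that
$$\zeta_j(x)=F_w(x,k_{1j}x,\dots,k_{mj}x),\qquad F_w(x,y)=\nu_0(x)+w\sum_{i=1}^m\sin(2\pi y_i).$$
Let $G_j=\{(x,k_{1j}x,\dots,k_{mj}x):x\in I\}$, a closed subgroup of $I^{m+1}$. The Fourier transform of its Haar measure is the indicator function of its annihilator $G_j^\perp\subset\mathbb Z^{m+1}$.

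Along a subsequence these indicators converge pointwise to the indicator of a subgroup, which is $G^\perp$ for a closed subgroup $G$ of $I^{m+1}$. The Haar measures then converge weakly to that of $G$. Hence $(F_w)_-$ integrates to zero over $G$, and $F_w\ge0$ on $G$. On the other hand $G^\perp$ is finitely generated, so $G^\perp\subset G_j^\perp$ and $G_j\subset G$ for large $j$. Therefore $\min_GF_w=0$.

The function $w\mapsto\min_GF_w$ is concave and positive at $w=0$, so it has at most one positive zero. There are only countably many pairs $(m,G)$, and the lemma follows. \qed

\end{document}
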